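# On the number of terms in the inverse of covariance matrices for unbalanced crossed designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many fixed matrices are needed to approximate the inverse covariance matrix $\mathbf V^{-1}$ of an unbalanced crossed design, by linear combination, for all values of the variance components. No cell is empty, and accuracy is relative in the Loewner order. For two factors, Lyu, Sisson and Welsh gave a five-term spectral formula. It lies within a factor $\kappa$ of $\mathbf V^{-1}$, where $\kappa$ is the ratio of the largest to the smallest cell size. We show that no formula with a parameter-free diagonalization improves this factor in the worst case. We then allow arbitrary fixed matrices. With $p$ random terms, cell sizes at most $m$ and sufficiently many levels, the worst-case number of terms for relative error $\varepsilon\le1$ has exact order $\{\log m\,\log(2/\varepsilon)\}^p$. We prove this for any number of factors when $\varepsilon\ge1/m$, and for the two-way models at every $\varepsilon$ when $m\ge3$. In particular, cell sizes 1, 2 and 3 already force order $\log^3(2/\varepsilon)$ terms in the two-way model with interaction.

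## 1. Introduction

Crossed random effects models describe data classified by several non-nested factors, such as pupils and test items, or customers and products. Their Gaussian likelihood involves the inverse of the covariance matrix $\mathbf V(\theta)$, which has to be examined as the vector $\theta$ of variance components varies. For balanced data this is easy, because $\mathbf V^{-1}(\theta)$ is a short sum of fixed projections with scalar coefficients [8]. A few sums of squares then give the likelihood at every $\theta$.

Searle and Rudan [9] asked for a corresponding inverse for unbalanced data, and Wansbeek [10] gave a recursive approach. Recently, Lyu, Sisson and Welsh [6] identified the explicit dependence on $\theta$ as the outstanding difficulty. They modified the error variances to obtain a matrix $\check{\mathbf V}$ that is diagonalized by a transformation free of $\theta$. Its inverse has five terms, as in the balanced case, and they expanded $\mathbf V^{-1}$ around it when the unbalance is mild. We ask whether another transformation could be more accurate, and how many terms are needed to reach a prescribed accuracy.

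Related questions arise for parametric differential equations. For uniformly elliptic families with $p$ affine parameters, Neumann series give accuracy $\varepsilon$ with $O\{\log^p(1/\varepsilon)\}$ terms. Bachmayr and Cohen [1] showed that special structure can reduce this exponent, so the parameter count alone does not determine the answer. For piecewise constant diffusion with $p$ unbounded ratios, Cohen, Dahmen, Dolbeault and Somacal [4] obtained $O\{\log^{2p}(1/\varepsilon)\}$ terms under a geometric assumption. Our upper bound borrows their use of Neumann series on dyadic regions. For one parameter, the product of two logarithms is familiar from Zolotarev's problem [2]. Our main contribution is a set of designs that give matching lower bounds. We know of no earlier bounds of this kind for crossed models.

We consider $k$ factors with $g_1,\ldots,g_k\ge2$ levels and $m_{\mathbf i}\ge1$ observations in cell $\mathbf i$. Let $\mathcal S$ be a collection of $p\ge1$ nonempty subsets of $\{1,\ldots,k\}$, one for each random main effect or interaction. If $\mathbf Z_S$ is the incidence matrix of the level combinations of the factors in $S$, then
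$$
\mathbf V(\theta)=\sigma_e^2\mathbf I_n+\sum_{S\in\mathcal S}\sigma_S^2\mathbf Z_S\mathbf Z_S^\top,\qquad \theta\in\Theta=\{\sigma_e^2>0,\ \sigma_S^2\ge0\}.\tag{1}
$$
The two-way model of [6] has $g$ rows, $h$ columns, and row, column and interaction variances $\sigma_\alpha^2,\sigma_\beta^2,\sigma_\gamma^2$. It has $p=3$, or $p=2$ without interaction.

Section 2 defines the formulas under study. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses their scope. Proofs are in the Appendices.

## 2. Preliminaries

### 2.1. Notation

Let $\mathbf m=(m_{\mathbf i})$ be the design, let $m_L$ and $m_U$ be its smallest and largest cell sizes, and put $\kappa=m_U/m_L$. An *$N$-term formula with distortion $D$* is an expression
$$
\mathbf H(\theta)=\sum_{r=1}^Nf_r(\theta)\mathbf A_r\quad\text{with}\quad \mathbf V^{-1}(\theta)\preceq\mathbf H(\theta)\preceq D\,\mathbf V^{-1}(\theta)\quad\text{for all }\theta\in\Theta.\tag{2}
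$$
The symmetric matrices $\mathbf A_r$ do not depend on $\theta$. Both they and the real functions $f_r$ may depend on the design in any way, and the $f_r$ need not be continuous. Condition (2) says that the $N$ statistics $\mathbf y^\top\mathbf A_r\mathbf y$ reproduce $\mathbf y^\top\mathbf V^{-1}(\theta)\mathbf y$ within a factor $D$, for all $\mathbf y$ and $\theta$.

We call the formula *spectral* if $\mathbf H(\theta)=\mathbf C^\top\boldsymbol\Lambda(\theta)\mathbf C$, where $\boldsymbol\Lambda(\theta)$ is diagonal and $\mathbf C$ is an invertible matrix free of $\theta$.

Let $N(\mathbf m,D)$ be the least $N$ possible in (2). For given numbers of levels, let $N^*(m,D)$ be its maximum over designs with cell sizes in $\{1,\ldots,m\}$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $k$. Their values may change from line to line.

### 2.2. Matrix form

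Let $\mathbf Z$ be the cell incidence matrix and $\mathbf M=\mathbf Z^\top\mathbf Z=\operatorname{diag}(m_{\mathbf i})$. Let $\mathbf P_S$ act on tables by averaging over the factors outside $S$. These are commuting orthogonal projections. The cell means have covariance matrix
$$
\boldsymbol\Sigma=\sigma_e^2\mathbf M^{-1}+\sum_{S\in\mathcal S}t_S\mathbf P_S,\qquad t_S=\sigma_S^2\prod_{l\notin S}g_l.\tag{3}
$$

**Lemma 1.** *We have*
$$
\mathbf V^{-1}=\sigma_e^{-2}(\mathbf I-\mathbf Z\mathbf M^{-1}\mathbf Z^\top)+\mathbf Z\mathbf M^{-1}\boldsymbol\Sigma^{-1}\mathbf M^{-1}\mathbf Z^\top.
$$
*In particular, $(\mathbf Z\mathbf u)^\top\mathbf V^{-1}\mathbf Z\mathbf u=\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u$ for every table $\mathbf u$.*

This follows on multiplying by $\mathbf V=\sigma_e^2(\mathbf I-\mathbf Z\mathbf M^{-1}\mathbf Z^\top)+\mathbf Z\boldsymbol\Sigma\mathbf Z^\top$.

## 3. Inverse Covariance Matrix

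### 3.1. Optimality of the modified covariance matrix

The matrix $\check{\mathbf V}$ of [6] replaces the error variance in cell $(i,j)$ by $\sigma_e^2m_{ij}/m_U$. Hence $\check{\mathbf V}\preceq\mathbf V\preceq\kappa\check{\mathbf V}$. Dividing each observation by $\sqrt{m_{ij}}$ turns $\check{\mathbf V}$ into a combination of fixed commuting projections. Thus $\check{\mathbf V}^{-1}$ is a spectral formula with distortion $\kappa$.

Let $\rho$ be the largest correlation, over the $n$ observations, between a function of the row and a function of the column.

**Theorem 1.** *In the two-way model, with or without interaction, every spectral formula has distortion at least $(1+\rho)/(1-\rho)$.*

*Suppose $g$ and $h$ are even, the two diagonal quarters of the table have cell size $m_U$, and the other two have cell size $m_L$. Then the least distortion of a spectral formula is exactly $\kappa$, and $\check{\mathbf V}^{-1}$ attains it.*

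The theorem allows a non-orthogonal transformation chosen for the particular design, and as many as $n$ different coefficients. Neither freedom improves the worst-case accuracy of the construction in [6].

### 3.2. The number of terms

Without the spectral restriction, any accuracy can be reached with a number of terms that is independent of the size of the table.

**Theorem 2.** *For every design in model (1),*
$$
N(\mathbf m,1+\varepsilon)\le C\{\log(2\kappa)\log(2/\varepsilon)\}^p\quad(0<\varepsilon\le1),
$$
$$
N(\mathbf m,D)\le C\Bigl(1+\frac{\log\kappa}{\log D}\Bigr)^p\quad(D\ge2).
$$

The next result gives the matching lower bounds.

**Theorem 3.** *In model (1), suppose that $m\ge2$ and $g_l\ge m^2$ for every $l$. Then*
$$
N^*(m,1+\varepsilon)\ge c\{\log m\,\log(2/\varepsilon)\}^p\quad(1/m\le\varepsilon\le1),
$$
$$
N^*(m,D)\ge c\Bigl(1+\frac{\log m}{\log D}\Bigr)^p\quad(D\ge2).
$$

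Some restriction on $\varepsilon$ is necessary at this generality, since Lemma 1 gives an exact formula with $m+1$ terms when $k=1$. With two crossed factors the count keeps growing as $\varepsilon\to0$, even for bounded cell sizes.

**Theorem 4.** *Consider the two-way model, with $p=3$ if the interaction is present and $p=2$ otherwise. If $m\ge3$, $0<\varepsilon\le1$ and $g,h\ge\max(m^2,1/\varepsilon)$, then*
$$
c\{\log m\,\log(2/\varepsilon)\}^p\le N^*(m,1+\varepsilon)\le C\{\log m\,\log(2/\varepsilon)\}^p .
$$

Several consequences follow from Theorems 2–4.

1. Fix a sufficiently large number of terms $N$ and let $m\to\infty$ with $g_l\ge m^2$. The best worst-case distortion is then a power of $m$ with exponent of order $N^{-1/p}$. Adding finitely many terms to $\check{\mathbf V}^{-1}$ can lower the exponent but cannot remove the power law.

2. The $r$th-order expansion in [6, Theorem 4] requires $\kappa<2$. Apart from a scale factor it is a polynomial in four eigenvalue ratios, so it has $O(r^4)$ terms. Theorem 2 attains exponent 3 for every $\kappa$. Theorem 4 shows that 3 cannot be reduced once cell sizes 1, 2 and 3 are allowed.

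3. For square tables with interaction and cell sizes at most 3, relative error $1/n$ takes order $\log^3n$ terms in the worst case. The lower bound follows by taking $\varepsilon=1/g$.

4. For $k$ factors with all interactions, the exponent in Theorems 2 and 3 is $2^k-1$.

5. The proofs of the lower bounds use only the scalar values $\mathbf y^\top\mathbf H(\theta)\mathbf y$. They remain valid if the quadratic statistics $\mathbf y^\top\mathbf A_r\mathbf y$ are replaced by arbitrary functions of $\mathbf y$.

Finally, we consider the regime in which the variance components stay away from zero and infinity while the table grows.

**Theorem 5.** *Consider the two-way model with interaction. Fix $m\ge2$ and a compact set $\Theta_0\subset(0,\infty)^4$ with nonempty interior, and require (2) only on $\Theta_0$. There are constants $c,C$, depending on $m$ and $\Theta_0$, such that for each $0<\varepsilon\le1$ and all sufficiently large $g$ and $h$,*
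$$
c\log(2/\varepsilon)\le N^*(m,1+\varepsilon)\le C\log(2/\varepsilon).
$$

The block-diagonal approximation in [6, Theorem 3] has a bounded number of terms in this regime, and its entrywise error tends to zero. Theorem 5 shows that no formula with a bounded number of terms has the same property for worst-case relative error.

## 4. Examples

*Case 1 (The spectral restriction).* Take $g=h=2$, $m_{11}=m_{22}=15$ and $m_{12}=m_{21}=1$. Every spectral formula has distortion at least 15. Put $\lambda=\sigma_\gamma^2+8\sigma_e^2/15$ and $\nu=7\sigma_e^2/15$. In the basis formed by the row contrast, the column contrast, the mean and the interaction contrast,
$$
\boldsymbol\Sigma=\begin{pmatrix}\lambda+2\sigma_\alpha^2&-\nu\\-\nu&\lambda+2\sigma_\beta^2\end{pmatrix}\oplus\begin{pmatrix}\lambda+2\sigma_\alpha^2+2\sigma_\beta^2&-\nu\\-\nu&\lambda\end{pmatrix}.
$$
By Lemma 1, seven terms give $\mathbf V^{-1}$ exactly. The lower bounds for general formulas therefore need richer designs.

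*Case 2 (A heavily replicated block).* In a table of single observations, raise the cell size to $\mu$ on an $r\times s$ rectangle with indicator $\mathbf u$. The calculation in Lemma 3 below gives
$$
\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u=\frac{rs\,(1+\delta)}{\sigma_e^2/\mu+\sigma_\gamma^2+s\sigma_\alpha^2+r\sigma_\beta^2},\qquad 0\le\delta\le\frac{3\max(h\sigma_\alpha^2,\,g\sigma_\beta^2,\,\sigma_\gamma^2)}{\sigma_e^2}.
$$
One table can hold many rectangles with different values of $(\mu,r,s)$. A short formula for $\mathbf V^{-1}$ would give a low-rank approximation to all these reciprocals of linear forms at once. Lemma 2 below limits how low that rank can be.

## 5. Discussion

Among formulas with a parameter-free diagonalization, the modified covariance matrix of [6] has the best possible worst-case accuracy. Greater accuracy requires leaving that class, and for the two-way models with $m\ge3$ we have determined the cost up to constants.

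The lower bounds are worst-case statements about designs. They apply to representations that separate $\theta$ from the data, and do not restrict algorithms that solve a new linear system at each $\theta$. We have not determined the leading constants. We also leave open the two-way problem on all of $\Theta$ when $m=2$, and the problem for $k\ge3$ when $\varepsilon$ is smaller than every power of $1/m$.

## Appendix A: Proofs

The supporting Lemmas 2–4 are stated and proved in Appendix B.

### A.1. Proof of Theorem 1

Let $\mathbf E$ be diagonal with entries $\pm1$, and put $\mathbf T=\mathbf C^{-1}\mathbf E\mathbf C$. Since $\mathbf T^\top\mathbf H\mathbf T=\mathbf H$, condition (2) gives
$$
(\mathbf T\mathbf y)^\top\mathbf V^{-1}\mathbf T\mathbf y\le D\,\mathbf y^\top\mathbf V^{-1}\mathbf y\qquad\text{for all }\mathbf y,\theta.\tag{4}
$$
Let $\mathcal A$ and $\mathcal B$ be the spaces of vectors depending only on the row and only on the column. Take $\sigma_e^2=1$ and $\sigma_\beta^2=\sigma_\gamma^2=0$, and let $\sigma_\alpha^2\to\infty$. Then $\mathbf y^\top\mathbf V^{-1}\mathbf y$ tends to the squared distance from $\mathbf y$ to $\mathcal A$.

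By (4), $\mathbf T\mathcal A\subseteq\mathcal A$ for every $\mathbf E$. Hence $\mathcal A$ is spanned by a subset of the columns of $\mathbf C^{-1}$, and the same holds for $\mathcal B$. No cell is empty, so $\mathcal A\cap\mathcal B$ is spanned by $\mathbf 1_n$. The two subsets therefore share exactly one column, which is proportional to $\mathbf 1_n$.

Let $\mathbf E$ equal $-1$ on the other columns spanning $\mathcal B$, and $+1$ elsewhere. Choose unit vectors $\mathbf a\in\mathcal A$ and $\mathbf b\in\mathcal B$, orthogonal to $\mathbf 1_n$, with $\mathbf a^\top\mathbf b=\rho$. Then $\mathbf T(\mathbf a-\mathbf b)$ is $\mathbf a+\mathbf b$ plus a multiple of $\mathbf 1_n$. Applying (4) at $\mathbf V=\mathbf I$ gives $2+2\rho\le D(2-2\rho)$.

For the stated design, the scores $\pm1$ on the two halves of the rows and columns have correlation $(m_U-m_L)/(m_U+m_L)$. Thus $D\ge\kappa$, and Section 3.1 shows that $\kappa$ is attained. ∎

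### A.2. Proof of Theorem 2

By Lemma 1 it suffices to approximate $\boldsymbol\Sigma^{-1}$, at the cost of one extra term. Order the summands of (3) so that
$$
\boldsymbol\Sigma=\sum_{j=0}^pt_j\mathbf Q_j,\qquad t_0\ge\cdots\ge t_p.
$$
One index $e$ has $t_e=\sigma_e^2/m_U>0$ and $\mathbf Q_e=m_U\mathbf M^{-1}$. The other $\mathbf Q_j$ are the projections $\mathbf P_S$. Put $\check{\mathbf Q}_e=\mathbf I$ and $\check{\mathbf Q}_j=\mathbf Q_j$ for $j\ne e$, and define
$$
\mathbf R_j=\check{\mathbf Q}_j\prod_{i<j}(\mathbf I-\check{\mathbf Q}_i).
$$
These are mutually orthogonal projections with sum $\mathbf I$, and they vanish for $j>e$. Moreover, $\mathbf R_j\preceq\mathbf Q_j\preceq\kappa\mathbf I$, and $\mathbf R_i\mathbf Q_j=\mathbf 0$ for $i>j$.

*Separating scales.* Let $\zeta_j=t_j/t_{j-1}$, with $0/0=0$, and let $\delta=1/(100p)$. Split $0,\ldots,p$ into runs by cutting before each $j$ with $\zeta_j\le\delta/\kappa$. For a run $F$, let $t_F$ be its first coefficient and put $\mathbf R_F=\sum_{j\in F}\mathbf R_j$. Then
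$$
\boldsymbol\Sigma_1:=\sum_F\sum_{j\in F}t_j\mathbf R_F\mathbf Q_j\mathbf R_F\succeq\sum_jt_j\mathbf R_j\succ\mathbf 0.
$$
For $j\in F$, only earlier runs contribute to $\mathbf Q_j^{1/2}(\mathbf I-\mathbf R_F)\mathbf u$. Therefore
$$
t_j\|\mathbf Q_j^{1/2}(\mathbf I-\mathbf R_F)\mathbf u\|^2\le\kappa t_j\sum_{i<\min F}\|\mathbf R_i\mathbf u\|^2\le\delta\sum_it_i\|\mathbf R_i\mathbf u\|^2\le\delta\,\mathbf u^\top\boldsymbol\Sigma_1\mathbf u.
$$
The left side vanishes for $j=0$. Summing over $j$ and using the triangle inequality gives $0.81\boldsymbol\Sigma_1\preceq\boldsymbol\Sigma\preceq1.21\boldsymbol\Sigma_1$.

*Rounding.* Fix $b>1$. Keep each $t_F$ and round each uncut $\zeta_j$ down to an integer power of $b$. This changes $\boldsymbol\Sigma_1$ into a matrix $\boldsymbol\Sigma_0$ with
$$
0.81\,\boldsymbol\Sigma_0\preceq\boldsymbol\Sigma\preceq1.21\,b^p\,\boldsymbol\Sigma_0.\tag{5}
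$$
The ordering, the cuts and the rounded values divide $\Theta$ into at most
$$
(p+1)!\,\{3+\log(\kappa/\delta)/\log b\}^p
$$
regions. On each region, $\boldsymbol\Sigma_0^{-1}=\sum_Ft_F^{-1}\mathbf G_F$ with fixed matrices $\mathbf G_F=\mathbf R_F\mathbf G_F\mathbf R_F$. The sum is over the runs with $\mathbf R_F\ne\mathbf 0$, for which $t_F>0$. Formulas for different regions are combined by multiplying their coefficients by indicator functions.

For $D\ge2$, take $b^p=D/1.5$. By (5), $\boldsymbol\Sigma_0^{-1}/0.81$ has distortion at most $D$. Since $\log b\ge c\log D$, the second bound follows.

*Expansion.* Now take $b^p=1.2$ and put $\mathbf X=\mathbf I-\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma$. By (5), the symmetric matrix $\boldsymbol\Sigma^{1/2}\mathbf X\boldsymbol\Sigma^{-1/2}$ has norm at most $1/2$. Hence
$$
\mathbf H_d=\sum_{l<d}\mathbf X^l\boldsymbol\Sigma_0^{-1}=(\mathbf I-\mathbf X^d)\boldsymbol\Sigma^{-1}
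$$
lies between $(1-2^{-d})\boldsymbol\Sigma^{-1}$ and $(1+2^{-d})\boldsymbol\Sigma^{-1}$.

Since $\mathbf G_F\mathbf Q_j=\mathbf 0$ for $j<\min F$,
$$
\mathbf X=\mathbf I-\sum_F\sum_{j\ge\min F}(t_j/t_F)\,\mathbf G_F\mathbf Q_j .
$$
On a region, this is a polynomial of degree at most one in each of $\zeta_1,\ldots,\zeta_p$. Thus $\mathbf H_d$ has at most $(p+1)d^p$ terms there, and their matrices may be replaced by their symmetric parts. Taking $d=\lceil\log_2(4/\varepsilon)\rceil$ and dividing by $1-2^{-d}$ proves the first bound. ∎

### A.3. Proof of Theorem 3

For bounded $m$ both claims follow from $N^*\ge1$, so suppose that $m$ is large. Apply an $N$-term formula with distortion $D$ to the design in Lemma 3, and let $a,b$ be the constants there. By Lemma 1, the array
$$
\widehat K(x,z)=(\mathbf Z\mathbf u_x)^\top\mathbf H(\theta_z)\mathbf Z\mathbf u_x
$$
has rank at most $N$ and satisfies
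$$
(1-Cm^{-a})K\le\widehat K\le D(1+Cm^{-a})K.
$$

For $D\ge2$, a constant multiple of $\widehat K$ lies between $K$ and $2DK$. Use the points of Lemma 2(a) with $s=p$, $B=(2C_0D)^{p+1}$ and $L=1+\lfloor b\log m/\log B\rfloor$. They meet the conditions of Lemma 3 for large $m$. Hence $N\ge L^p$, which proves the second claim.

For $D=1+\varepsilon$, use the points of Lemma 2(b) with $I=J=[1,2]^p$, $L=\lfloor b\log m/\log B\rfloor$ and $d=\lfloor c\log(1/\varepsilon)\rfloor$. Since $\varepsilon\ge1/m$, we have $|\mathcal X|\le C\log^{2p}m\le m^a$, and the relative error of $\widehat K$ is at most $C\varepsilon^a$. For small enough $c$ and $\varepsilon\le\varepsilon_0(k)$, Lemma 2(c) gives $N\ge(dL)^p$. For $\varepsilon>\varepsilon_0(k)$, the claim follows from the case $D=2$. ∎

### A.4. Proof of Theorem 4

The upper bound is Theorem 2. Let $\varepsilon_0$ be a small absolute constant. If $\varepsilon>\min(\varepsilon_0,m^{-18})$, then $\log(2/\varepsilon)\le C\log m$. The lower bound then follows from Theorem 3 at accuracy $\max(\varepsilon,1/m)$. We may therefore assume that $\varepsilon\le\min(\varepsilon_0,m^{-18})$.

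Suppose first that the interaction is present. In the notation of Lemma 4,
$$
a_1a_2\Phi_1\Phi_2=\frac1{1+x_1z_1+x_2z_2}\cdot\frac1{1+x_3z_3},\qquad z=\Bigl(\frac{v(m_1)}{a_1},\frac{v(m_2)}{a_1},\frac{v(m_1)}{a_2}\Bigr).\tag{6}
$$
The numbers $a_1,a_2$ can take any values above one. A positive triple $z$ is therefore attained by some $\theta$ whenever there is a $\tau$ with
$$
v(m_1)/v(m_2)=z_1/z_2,\qquad v(m_1)>\max(z_1,z_3).
$$
We apply Lemma 2(b) to the two factors in (6), with $s=2$ and $s=1$.

*Large $m$.* Let $\omega=\lfloor(m-1)^{1/8}\rfloor$, $m_1=1+\omega^8$ and $m_2=1+\omega^4$. As $\tau$ runs over $[0,\omega^{-4}]$, the ratio
$$
\frac{v(m_1)}{v(m_2)}=\frac{\omega^4(1+\omega^4\tau)}{1+\omega^8\tau}
$$
covers $[2,\omega^4]$, and $v(m_1)\ge\omega^4/2$. Thus every $z\in[\omega^2,\omega^3]\times[1,\omega]^2$ is attained.

Use $I=J=[1,2]^s$ and $L=\lfloor\log(\omega/16)/\log B\rfloor$, where $B$ is the larger of the two constants supplied by Lemma 2(b). Multiply the resulting points $z$ coordinatewise by $(\omega^3,\omega,\omega)/2$, and divide the points $x$ by the same numbers. The kernels are unchanged, every $z$ is attained, and every $x$ lies in $[0,1/4]^3$. Also $L\ge c\log m$.

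*Bounded $m$.* Let $m_1=3$ and $m_2=2$. As $\tau$ runs over $[0,1/2]$, the ratio $v(3)/v(2)=2(1+\tau)/(1+2\tau)$ covers $[3/2,2]$, and $v(3)\ge1/2$. Thus every
$$
z\in[0.36,0.4]\times[0.2,0.24]\times[0.2,0.4]
$$
is attained. Use these ranges for $z$, the range $[1/8,1/4]$ for each $x_j$, and $L=1$.

In both cases $\tau\le1/2$ and $z_j\ge0.2$. It follows that $a_1,a_2\le5m$ and $\Phi_1\Phi_2\ge(6m)^{-2}$. Take $\eta=\varepsilon^{1/3}$ and $d=\lfloor c\log(1/\varepsilon)\rfloor$. The product set of points $x$ has at most $C\log^6(1/\varepsilon)\le1/(24\eta)$ elements, so Lemma 4 applies.

An $N$-term formula with distortion $1+\varepsilon$ therefore gives an approximation to (6) of rank at most $N$, with relative error at most $Cm^3\eta\le C\varepsilon^{1/6}$. For small enough $c$ and $\varepsilon_0$, Lemma 2(c) yields $N\ge(dL)^3$.

Without interaction, set $\tau=0$ and $x_2=0$ and omit the second coordinate. The same argument gives $N\ge(dL)^2$. ∎

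### A.5. Proof of Theorem 5

Write $\boldsymbol\Sigma=\mathbf U+\mathbf W$, where
$$
\mathbf U=h\sigma_\alpha^2\mathbf P_{\{1\}}+g\sigma_\beta^2\mathbf P_{\{2\}},\qquad \mathbf W=\sigma_\gamma^2\mathbf I+\sigma_e^2\mathbf M^{-1},
$$
and let $\mathbf R=(\mathbf I-\mathbf P_{\{1\}})(\mathbf I-\mathbf P_{\{2\}})$. On $\Theta_0$,
$$
\|\mathbf W^{1/2}(\mathbf I-\mathbf R)\mathbf u\|^2\le C\,\mathbf u^\top\mathbf U\mathbf u/\min(g,h).
$$
By the triangle inequality, $\boldsymbol\Sigma$ is within a factor $1+o(1)$ of $\mathbf U+\mathbf R\mathbf W\mathbf R$, uniformly over designs and over $\Theta_0$. The inverse of this matrix is the sum of the Moore–Penrose inverses of its two parts. The first has three terms. For the second, note that
$$
\mathbf R\mathbf W\mathbf R=(\sigma_\gamma^2+\sigma_e^2)\mathbf R-\sigma_e^2\mathbf R(\mathbf I-\mathbf M^{-1})\mathbf R .
$$
The first $d$ terms of its Neumann series have relative error at most $(1-1/m)^d$. This proves the upper bound.

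For the lower bound we may assume that $\varepsilon$ is small. Choose a segment in $\Theta_0$ along which $\tau=\sigma_\gamma^2/(\sigma_\gamma^2+\sigma_e^2)$ is strictly monotone. Since $\mathbf V^{-1}$ is homogeneous in $\theta$, we may rescale each point so that $\sigma_\gamma^2+\sigma_e^2=1$.

Apply Lemma 4 with $m_1=m_2=2$, $x_2=x_3=0$ and $\eta=\varepsilon^{1/3}$. The value $z=v(2)$ covers a fixed interval $J$, and
$$
\Phi_1\Phi_2=\frac1{1+x_1z}+O(1/g+1/h).
$$
Lemma 2(b) and (c), with $s=L=1$, $I=[1/8,1/4]$ and $d=\lfloor c\log(1/\varepsilon)\rfloor$, give $N\ge d$. ∎

## Appendix B: Lemmas

### B.1. A rank bound

For $x,z\in(0,\infty)^s$ let $K(x,z)=1/(1+x^\top z)$. Products and powers of vectors are taken coordinatewise, and $\ell,\ell'$ range over $\{0,\ldots,L-1\}^s$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $|\cdot|$ is the entrywise absolute value.

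**Lemma 2.**

*(a) There is a constant $C_0=C_0(s)$ with the following property. If $D\ge1$ and $B\ge(C_0D)^{s+1}$, every matrix lying entrywise between $K(B^\ell,B^{-\ell'})$ and $DK(B^\ell,B^{-\ell'})$ has rank $L^s$.*

*(b) Let $I,J\subset(0,\infty)^s$ be compact boxes with nonempty interior. There are constants $B\ge2$ and $C_1$, depending only on $I,J$, such that the following holds for all integers $d,L\ge1$. There are sets $\mathcal X\subset\bigcup_\ell B^\ell I$ and $\mathcal Z\subset\bigcup_\ell B^{-\ell}J$ with $|\mathcal X|\le C_1(dL)^s$ and $|\mathcal Z|=(dL)^s$, a matrix $\mathbf T$, and a positive diagonal matrix $\boldsymbol\Omega$, for which the matrix $\mathbf K$ of values of $K$ on $\mathcal X\times\mathcal Z$ satisfies*
$$
\|\mathbf T\mathbf K\boldsymbol\Omega-\mathbf I\|_\infty\le\tfrac14,\qquad \bigl\|\,|\mathbf T|\,\mathbf K\boldsymbol\Omega\bigr\|_\infty\le C_1^d.
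$$

*(c) Every entrywise approximation to $\mathbf K$ with relative error at most $C_1^{-d}/4$ has full column rank. The same holds for the Kronecker product of two such matrices, with constants $C_1,C_1'$, when the relative error is at most $(C_1C_1')^{-d}/4$.*

*Proof.* Put $\pi_0=K$ and $\pi_j=x_jz_jK$, so that $\pi_0+\cdots+\pi_s=1$. Let $\Gamma=\pi_0\cdots\pi_s$ and $\chi(x)=(x_1\cdots x_s)^{1/(s+1)}$. Then
$$
\chi(x)K(x,z)\chi(z)=\Gamma^{1/(s+1)},\qquad \Gamma\le\min_j\min\{x_jz_j,(x_jz_j)^{-1}\}.\tag{7}
$$

(a) Scale the rows and columns by $\chi$. The diagonal entries are then at least $1/(s+1)$. By (7), the other entries of a row sum to at most $D\sum_{i\ge1}(2i+1)^s(C_0D)^{-i}$. For large $C_0$ the matrix is strictly diagonally dominant.

(b) We construct polynomials that isolate single columns, and then approximate them by combinations of rows. Regard $\Gamma$ as a polynomial in $\pi=(\pi_1,\ldots,\pi_s)$. Let $\|P\|$ be the sum of the absolute coefficients of a polynomial $P$. This norm is submultiplicative. The Lagrange polynomials for the nodes $0,1/t,\ldots,1$ have norms summing to at most
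$$
\sum_{i=0}^t\frac{(2t)^t}{i!\,(t-i)!}\le(4e)^t.\tag{8}
$$

Fix an interior point $x^0$ of $I$. The map $z\mapsto\pi(x^0,z)$ is a homeomorphism onto the open simplex, so the image of $J$ contains a closed cube. Take an equally spaced grid of $d^s$ points $\pi^\iota$ in this cube, with spacing equal to its side divided by $d$. Let $z^\iota\in J$ be their preimages, and let $\Lambda_\iota$ be the tensor Lagrange polynomials of the grid. Define
$$
P_\iota(\pi)=\Lambda_\iota(\pi)\{\Gamma(\pi)/\Gamma(\pi^\iota)\}^d.
$$
Its total degree is at most $q=(2s+1)d$, and $P_\iota(\pi^{\iota'})=\delta_{\iota\iota'}$. The calculation in (8) bounds $\|\Lambda_\iota\|$ exponentially in $d$, and $\Gamma$ is bounded below on the cube. Hence there is a constant $C_2=C_2(I,J)$ with
$$
\|P_\iota\|\le C_2^d,\qquad |P_\iota(\pi)|\le\{C_2\Gamma(\pi)\}^d\quad\text{on the simplex}.\tag{9}
$$

Put $A=(4e)^{2s}$. Let $0<r\le1/A$ be small enough that $x^0(1+\xi)\in I$ for all $\xi\in[0,r]^s$. Let $\Xi$ be the equally spaced grid in $[0,r]^s$ with $2q+1$ nodes on each axis. For a multi-index $\nu$ with $|\nu|\le q$, the coefficient of $\xi^\nu$ in the tensor interpolant on $\Xi$ is a linear combination of function values. By (8), its weights have absolute sum at most $(A/r)^q$.

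Apply this functional to $\xi\mapsto1/(1+\xi^\top\pi)$, with $\pi$ in the simplex. On $\Xi$, this function differs from $\sum_{i\le2q}(-\xi^\top\pi)^i$ by at most $r^{2q}$. Interpolation reproduces that polynomial, whose coefficient of $\xi^\nu$ is $\pm(|\nu|!/\nu!)\pi^\nu$. We thus obtain $\pi^\nu$ with error at most $(Ar)^q$. Combining the monomials of $P_\iota$ gives weights $c_{\iota\xi}$ such that, throughout the simplex,
$$
\Bigl|\sum_{\xi\in\Xi}\frac{c_{\iota\xi}}{1+\xi^\top\pi}-P_\iota(\pi)\Bigr|\le(C_2Ar)^d,\qquad \sum_{\xi\in\Xi}|c_{\iota\xi}|\le C_2^d(A/r)^q.\tag{10}
$$

Now put $x^\ell=B^\ell x^0$, $\mathcal X=\{x^\ell(1+\xi)\}$ and $\mathcal Z=\{B^{-\ell}z^\iota\}$. For large $B$ the listed points are distinct, so these sets have the required sizes. Note that
$$
K\{x^\ell(1+\xi),z\}=\frac{K(x^\ell,z)}{1+\xi^\top\pi(x^\ell,z)}.
$$
Let $\boldsymbol\Omega=\operatorname{diag}\{\chi(z)\}$. Row $(\ell,\iota)$ of $\mathbf T$ has the entry $\chi(x^\ell)c_{\iota\xi}\Gamma(\pi^\iota)^{-1/(s+1)}$ at $x^\ell(1+\xi)$, and zeros elsewhere.

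Consider the entry of $\mathbf T\mathbf K\boldsymbol\Omega$ in row $(\ell,\iota)$ and column $(\ell',\iota')$. By (7) and (10), it differs from $WP_\iota(\pi)$ by at most $W(C_2Ar)^d$, where
$$
\pi=\pi(x^\ell,B^{-\ell'}z^{\iota'}),\qquad W=\{\Gamma(\pi)/\Gamma(\pi^\iota)\}^{1/(s+1)}.
$$
By (7), $\Gamma(\pi)\le C_3B^{-\max_j|\ell_j-\ell_j'|}$. The weights $W$ in a row therefore sum to at most $C_4d^s$. The constants $C_3,C_4$ do not depend on $B\ge2$, $r$, $d$ or $L$.

If $\ell=\ell'$, then $WP_\iota(\pi)=\delta_{\iota\iota'}$. Otherwise (9) gives $|P_\iota(\pi)|\le(C_2C_3/B)^d$. Consequently,
$$
\|\mathbf T\mathbf K\boldsymbol\Omega-\mathbf I\|_\infty\le C_4d^s\{(C_2C_3/B)^d+(C_2Ar)^d\}.
$$
A fixed large $B$ and a fixed small $r$ make this at most $1/4$ for every $d$. Finally, (10) gives $\||\mathbf T|\mathbf K\boldsymbol\Omega\|_\infty\le C_4d^sC_2^d(A/r)^q\le C_1^d$ for a suitable $C_1$.

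(c) For an approximation $\widehat{\mathbf K}$, part (b) gives $\|\mathbf T\widehat{\mathbf K}\boldsymbol\Omega-\mathbf I\|_\infty\le1/2$, so this product is invertible. The norm is multiplicative over Kronecker products. The corresponding bound for two factors is therefore $(5/4)^2-1+1/4<1$. ∎

### B.2. The designs

The first construction needs sets of cells whose sections in each direction have equal, prescribed sizes. We obtain them from linear equations over cyclic groups, in the spirit of the group constructions of Chan and Yeung [3].

**Lemma 3.** *Let $a=1/(3\cdot2^k)$ and $b=a/2^k$. Suppose $m\ge m_0(k)$ and all $g_l\ge m^2$. Let $\mathcal X\subset[1,m^b]^p$ have at most $m^a$ points. There are a design with cell sizes in $\{1,\ldots,m\}$, tables $\mathbf u_x$ for $x\in\mathcal X$, and parameters $\theta_z$ for $z\in(0,2]^p$, such that uniformly*
$$
\mathbf u_x^\top\boldsymbol\Sigma^{-1}(\theta_z)\mathbf u_x=K(x,z)\{1+O(m^{-a})\}.
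$$

*Proof.* Index the coordinates by $\mathcal S$. Fix $x\in\mathcal X$ and put $x_U=1$ for $U\notin\mathcal S$. For every nonempty $T\subseteq\{1,\ldots,k\}$ define
$$
n_T=\Bigl\lceil m^{2a}\prod_{U\subseteq T}x_U^{(-1)^{|T\setminus U|}}\Bigr\rceil,\qquad\text{and let}\quad\mu=\prod_Tn_T.
$$
Then $m^a\le n_T\le2m^{3a}$, so $\mu\le2^{2^k}m^{1-3a}\le m$. Möbius inversion gives
$$
\prod_{\emptyset\ne T\subseteq S}n_T=X_Sx_S\{1+O(m^{-a})\},\qquad X_S=m^{2a(2^{|S|}-1)}.\tag{11}
$$

Reserve $g_l'$ levels of factor $l$ for $x$, where $g_l'$ is the largest multiple of $\prod_{T\ni l,\,|T|\ge2}n_T$ not exceeding $g_l/n_{\{l\}}$. Since $\mu\le m$ and $g_l\ge m^2$,
$$
g_l'/g_l=n_{\{l\}}^{-1}\{1+O(1/m)\}.
$$
Also $g_l'\le m^{-a}g_l$, so different points of $\mathcal X$ can be given disjoint sets of levels.

Label the reserved levels of factor $l$ by vectors $(Y_{l,T})_{T\ni l,\,|T|\ge2}$ with $Y_{l,T}\in\mathbb Z_{n_T}$, using every vector equally often. Let $G$ be the set of cells whose levels are all reserved for $x$ and satisfy
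$$
\sum_{l\in T}Y_{l,T}\equiv0\pmod{n_T}\qquad\text{whenever }|T|\ge2.
$$
Give these cells size $\mu$. Do this for every $x\in\mathcal X$, and give all remaining cells size one.

Starting from a cell of $G$, keep the levels of the factors in $S$ and draw the others uniformly. Given that the new levels are reserved for $x$, the equations with $T\not\subseteq S$ hold independently with probabilities $1/n_T$. The probability of remaining in $G$ is therefore
$$
\phi_S=\prod_{l\notin S}\frac{g_l'}{g_l}\prod_{|T|\ge2,\ T\not\subseteq S}\frac1{n_T},
$$
whatever the starting cell. By (11), $\mu\phi_S=X_Sx_S\{1+O(m^{-a})\}$. If $\mathbf u$ is the indicator of $G$, then $\mathbf P_S\mathbf u=\phi_S$ on $G$ and $\|\mathbf P_S\mathbf u\|^2=\phi_S|G|$.

Define $\theta_z$ by $\sigma_e^2=1$ and $t_S=z_S/X_S\le2m^{-2a}$. Put
$$
E=1+\sum_{S\in\mathcal S}\mu\phi_St_S=(1+x^\top z)\{1+O(m^{-a})\},
$$
and let $\mathbf v=(\mu/E)\mathbf u$ and $\mathbf r=\boldsymbol\Sigma\mathbf v-\mathbf u$. The table $\mathbf r$ vanishes on $G$, so $\mathbf v^\top\mathbf r=0$ and
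$$
\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u=\mu|G|/E+\mathbf r^\top\boldsymbol\Sigma^{-1}\mathbf r.
$$

Outside $G$ we have $\mathbf r=(\mu/E)\sum_St_S\mathbf P_S\mathbf u$. Each cell in its support has a level reserved for $x$, and hence has size one. Since $\boldsymbol\Sigma^{-1}\preceq\mathbf M$,
$$
0\le\mathbf r^\top\boldsymbol\Sigma^{-1}\mathbf r\le\|\mathbf r\|^2\le p\,\frac{\mu^2}{E^2}\sum_St_S^2\phi_S|G|\le p\,\max_St_S\;\frac{\mu|G|}{E}.
$$
Taking $\mathbf u_x=(\mu|G|)^{-1/2}\mathbf u$ completes the proof. ∎

The second construction works with bounded cell sizes. In the two-way model, take $\sigma_\alpha^2,\sigma_\beta^2>0$, $\sigma_\gamma^2=\tau$ and $\sigma_e^2=1-\tau$, where $0\le\tau\le\tau_0<1$. Define
$$
v(\mu)=\frac{(\mu-1)(1-\tau)}{1+(\mu-1)\tau},\qquad a_1=1+\frac1{h\sigma_\alpha^2},\qquad a_2=1+\frac1{g\sigma_\beta^2}.
$$
For integers $2\le m_2\le m_1\le m$, put
$$
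\Phi_1=\frac1{a_1+x_1v(m_1)+x_2v(m_2)},\qquad \Phi_2=\frac1{a_2+x_3v(m_1)}.
$$

**Lemma 4.** *Let $\mathcal X\subset[0,1/4]^3$ be finite and nonempty, let $0<\eta\le1/(24|\mathcal X|)$, and let $g,h\ge\eta^{-3}$. There is a design with cell sizes in $\{1,2,m_1,m_2\}$ that has the following property. If an $N$-term formula has distortion $1+\eta^3$ on a set of parameters as above, then the array $\Phi_1\Phi_2$, indexed by $\mathcal X$ and that set, is entrywise within $Cm\eta$ of an array of rank at most $N$. Here $C$ depends only on $\tau_0$.*

*Proof.* Let $r_0=\lfloor\eta g\rfloor$ and $s_0=\lfloor\eta h\rfloor$. For each $x\in\mathcal X$ and each $(r,s)\in\{r_0,2r_0\}\times\{s_0,2s_0\}$, reserve two sets $R^+,R^-$ of $r$ rows and two sets $C^+,C^-$ of $s$ columns. All reserved sets are disjoint. They use at most half the rows and half the columns, and we call the rest spare. Assign cell sizes as follows.

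- Cells in $R^+\times C^+$ and $R^-\times C^-$ have size 2.
- Each row of $R^+\cup R^-$ has size $m_1$ in the first $\lfloor x_1h\rfloor$ spare columns, and size $m_2$ in the next $\lfloor x_2h\rfloor$.
- Each column of $C^+\cup C^-$ has size $m_1$ in the first $\lfloor x_3g\rfloor$ spare rows.
- Every other cell has size one.

Let $\mathbf u$ equal $1$ on $R^+\times C^+$, equal $-1$ on $R^-\times C^-$, and vanish elsewhere. Since $(\sigma_\gamma^2+\sigma_e^2/\mu)^{-1}=1+v(\mu)$, the Woodbury identity gives the penalized least squares representation
$$
\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u=\min_{\boldsymbol\alpha,\boldsymbol\beta}\Bigl[\sum_{i,j}\{1+v(m_{ij})\}(u_{ij}-\alpha_i-\beta_j)^2+\frac{\|\boldsymbol\alpha\|^2}{\sigma_\alpha^2}+\frac{\|\boldsymbol\beta\|^2}{\sigma_\beta^2}\Bigr].
$$

The minimizer is unique. Permutations within any of the four sets preserve both the design and $\mathbf u$. Exchanging $R^+$ with $R^-$ and $C^+$ with $C^-$ preserves the design and changes the sign of $\mathbf u$. Hence the minimizer equals $\pm\alpha$ on $R^\pm$, equals $\pm\beta$ on $C^\pm$, and vanishes elsewhere.

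Write $v=v(2)$ and $w=1+v$. Let $\widetilde\Phi_1,\widetilde\Phi_2$ be $\Phi_1,\Phi_2$ evaluated at $(\lfloor x_1h\rfloor/h,\lfloor x_2h\rfloor/h,\lfloor x_3g\rfloor/g)$. Because $\sum_i\alpha_i=\sum_j\beta_j=0$, the objective divided by $2rs$ is
$$
w-2w(\alpha+\beta)+v(\alpha+\beta)^2+\frac{h\alpha^2}{s\widetilde\Phi_1}+\frac{g\beta^2}{r\widetilde\Phi_2}.
$$
Minimizing gives the exact identity
$$
\frac{\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u}{2rs}=\psi\Bigl(\frac sh\widetilde\Phi_1+\frac rg\widetilde\Phi_2\Bigr),\qquad \psi(t)=w-\frac{w^2t}{1+vt}.\tag{12}
$$

Take the mixed second difference of (12) over the four choices of $(r,s)$. Since $\psi''(t)=2w^2v/(1+vt)^3$ and $\widetilde\Phi_1,\widetilde\Phi_2\le1$, it equals
$$
2w^2v\,\frac{r_0s_0}{gh}\cdot\frac{\widetilde\Phi_1\widetilde\Phi_2}{(1+vt)^3}\qquad\text{for some }0\le t\le4\eta.
$$
The factor $2w^2vr_0s_0/(gh)$ does not depend on $x$, and it is at least $c(\tau_0)\eta^2$.

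Form the same difference with $(\mathbf Z\mathbf u)^\top\mathbf H(\theta)\mathbf Z\mathbf u$ in place of $\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u$, and divide by this factor. The resulting array in $(x,\theta)$ has rank at most $N$. Since $0<\psi\le2$ at the points used, Lemma 1 and (2) show that each of the four values changes by at most $2\eta^3$. The array therefore equals $\widetilde\Phi_1\widetilde\Phi_2+O(\eta)$. Finally, $|\widetilde\Phi_j-\Phi_j|\le2m\eta^3$ for $j=1,2$, which gives the stated error. ∎
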